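\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}[1]{\mathbf 1\{#1\}}
\newcommand{\HC}{(\mathcal H_{\mathcal C})}
\newcommand{\HPi}{(\mathcal H_{\Pi})}
\newcommand{\err}{\mathcal E}
\newcommand{\risk}{\mathcal R_n}

\title{Minimax estimation of net survival in heterogeneous cohorts with dependent causes of death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pohar Perme estimator recovers the average of the patients' net survival curves, however much these curves differ.
It was recently generalized to a known copula between the causes of death, for patients sharing one excess hazard.
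We ask what can be estimated when they do not share it.
The generalized estimator is then inconsistent for every smooth copula other than independence, and its leading bias is a multiple of the Ederer II bias.
No other estimator avoids the difficulty.
With strata of $k$ comparable patients, the minimax risk equals, up to $O(n^{-1/2})$, the error of the best polynomial approximation of degree $k$ to the inverse of the copula.
Strata of logarithmic size restore the root-$n$ rate if and only if this inverse is analytic.
For continuous covariates we construct a bandwidth-free estimator, prove that it attains the minimax rate without knowledge of the smoothness, and derive its asymptotic distribution.
\end{abstract}

\section{Introduction}

Survival analysis often summarizes a cohort by one curve, although its members have very different prognoses.
In cancer registries, where causes of death are missing, the usual summary is net survival: the average of the survival curves the patients would have if cancer were their only risk.
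Age raises both the excess hazard and the population hazard, and this biases the older Ederer II estimator \cite{ederer,danieli}.
The Pohar Perme estimator \cite{pp} became the standard because it is free of this bias.

Formally, consider $n$ independent patients and condition on their covariates.
Patient $i$ has times $E_i$, $P_i$ and $C_i$ to cancer death, other death and censoring.
With $O_i=E_i\wedge P_i$, we observe $T_i=O_i\wedge C_i$ and $\Delta_i=\I{O_i\le C_i}$.
The survival function $S_{P_i}$ is continuous and known from life tables.
Censoring is independent of $(E_i,P_i)$ and has a common unknown survival function $G$.
We fix a horizon $t>0$ and assume that censoring has no atom in $[0,t]$ and that $G(t)>g_0$ for a known $g_0>0$.
Dependence is described by a known survival copula:
\[
\HC:\quad \P(E_i>r,\,P_i>s)=\C\big(S_{E_i}(r),S_{P_i}(s)\big).
\]
Write $u_i=S_{E_i}(t)$, $v_i=S_{P_i}(t)$ and $w_i=\P(O_i>t)=\C(u_i,v_i)$. The target is
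\[
S_N(t)=\frac1n\sum_{i=1}^n u_i .
\]

Let $\widehat G$ be the Kaplan--Meier estimator of $G$, and $\widehat g=\widehat G(t)\vee g_0$.
For the independence copula $\Pi$, the weighted-average form of the Pohar Perme estimator (compare \cite{pavlic}),
\begin{equation}\label{eq:pp}
\frac1n\sum_{i=1}^n\frac{\I{T_i>t}}{\widehat g\,v_i},
\end{equation}
is root-$n$ consistent even if the $u_i$ are $n$ unrelated numbers.

Laverny, Graff\'eo and Giorgi \cite{lgg} generalized the Pohar Perme estimator from $\HPi$ to $\HC$.
For ease of exposition they take all the $S_{E_i}$ equal, which is the situation where Ederer II was already consistent under $\HPi$.
This raises our question.
Does their estimator, or any other, keep the robustness to heterogeneity for which the original was designed?
If not, how many comparable patients are needed?

The earlier copula model for relative survival \cite{alf} is parametric.
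When causes are observed, the copula-graphic estimator \cite{zk} has kernel versions that estimate the curve at a given covariate value \cite{bv,sa}.
To our knowledge, the exact minimax risk for the cohort average has not been found in either setting.
Several of our tools come from other fields.
The duality between moment matching and polynomial approximation is used as in \cite{lns,cl}.
Related arguments for small groups of binary observations appear in \cite{tkv,ddl,lw}, where \cite{lw} leaves open the error caused by grouping continuous covariates.
Debiasing by $U$-statistics is developed in \cite{robins,zlz,ck}, and the rate $n^{-2\beta/d}$ below also occurs in fixed-design variance estimation \cite{clw}.

Section~\ref{sec:main} answers the question.
It gives the limit of the generalized estimator, the exact minimax risk over strata, and an optimal estimator for continuous covariates.
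Section~\ref{sec:app} evaluates the results for Frank and Clayton copulas, and Section~\ref{sec:disc} discusses their scope.

\section{Heterogeneous cohorts under $\HC$}\label{sec:main}

All proofs are in Appendix~\ref{apx}.
We write $\C_1,\C_2,\C_{12}$ for partial derivatives.
The letter $K$ denotes a positive constant, which may change from line to line and depends only on the quantities fixed in the assumptions.

\subsection{Limit of the generalized Pohar Perme estimator}

Let $N_i(s)=\I{T_i\le s,\Delta_i=1}$, $Y_i(s)=\I{T_i\ge s}$ and $Y=\sum_iY_i$.
The estimator of \cite{lgg} is $\widehat S_E=e^{-\widehat\Lambda}$, where $\widehat\Lambda(0)=0$ and
\[
d\widehat\Lambda=\frac{\sum_i a_i^{-1}\{dN_i-Y_i\,(b_i/c_i)\,ds\}}{\sum_iY_i/c_i},
\]
with coefficients
\[
a_i=\C_1(u,S_{P_i}),\qquad b_i=-\C_2(u,S_{P_i})S_{P_i}'/u,\qquad c_i=\C(u,S_{P_i})/u
\]
evaluated at the current estimate $u$.
As this estimate can exceed one, a convention is needed.
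We take for $u$ the projection of $\widehat S_E(s-)$ on $[\epsilon,1]$, for a fixed $\epsilon>0$.

In this subsection the patients belong to finitely many types $m$, with limiting frequencies $\pi_m>0$, and $S_N=\sum_m\pi_mS_{E,m}$.
On $[0,t]$, the hazards $\lambda_{E,m}>0$ and $\lambda_{P,m}$ are continuous and the corresponding survival functions exceed $\epsilon$.
On $[\epsilon,1]^2$, the copula is twice continuously differentiable with $\C>0$ and $\C_1>0$.

\begin{theorem}[Bias under the true copula]\label{thm:gpp}
$\widehat S_E$ converges in probability, uniformly on $[0,t]$, to a deterministic function $S^*$.
\begin{enumerate}[(i)]
\item With $\kappa=\C_{12}(1,1)-1$, as $s\to0$,
\[
S^*(s)-S_N(s)=\frac{\kappa}{2}\,\mathrm{Cov}_\pi\big(\lambda_E(0),\lambda_P(0)\big)\,s^2+o(s^2).
\]
The Ederer II bias under $\HPi$ is the same expression with $\kappa$ replaced by $1$.
\item If all types have the same life table, then $\C(S^*,S_P)=\sum_m\pi_m\C(S_{E,m},S_P)$.
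\item Among the copulas satisfying the assumptions for every $\epsilon>0$, only $\Pi$ gives $S^*=S_N$ for all such cohorts.
\end{enumerate}
\end{theorem}

The bias that motivated \cite{pp} thus returns, although the copula is correctly specified.

\subsection{Minimax risk over strata}

Fix intervals $I=[u_-,u_+]\subseteq[0,1]$, with $u_-<u_+$, and $V\subset(0,1)$, compact and possibly a single point.
From now on we assume:
\begin{enumerate}[(A1)]
\item $u_i\in I$ and $v_i\in V$ for all $i$. For each $v\in V$, $\C(\cdot,v)$ is strictly increasing on a neighbourhood of $I$ in $[0,1]$.
\end{enumerate}
Let $J_v=\C(I,v)$ and let $\psi_v:J_v\to I$ be the inverse of $\C(\cdot,v)$, so that $u_i=\psi_{v_i}(w_i)$. Define
\[
\err_k(v)=\min_{\deg p\le k}\ \max_{w\in J_v}|\psi_v(w)-p(w)|.
\]

Partition the cohort into known strata $B$.
Patients in a stratum share their excess distribution and their life table, and nothing links the excess distributions of different strata.
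The minimax risk is
\[
\risk=\inf_{\widehat S}\ \sup\ \E|\widehat S-S_N(t)|.
\]
Here $\widehat S$ is any function of the complete data $(T_i,\Delta_i)_{i\le n}$, and the supremum is over all admissible excess and censoring distributions.

Our estimators work on a common scale.
Let $\ell_v$ be the increasing affine map from $J_v$ onto $[-1,1]$, and put
\[
F(x,v)=\psi_v(\ell_v^{-1}(x)),\qquad \xi_i=\ell_{v_i}\big(\I{T_i>t}/\widehat g\big).
\]
For a set $B$ of patients and a polynomial $p(x)=\sum_rp_rx^r$ of degree at most $|B|$, let
\[
U_B[p]=\sum_rp_r\binom{|B|}{r}^{-1}e_r(\xi_i,\,i\in B),
\]
where $e_r$ is the $r$th elementary symmetric polynomial.
This is the only symmetric function of the $\xi_i$ that is affine in each of them and equals $p(x)$ when they all equal $x$.

\begin{definition}[Stratified estimator]
For an integer $L\ge1$, let $p_B$ be the best uniform approximation of $F(\cdot,v_B)$ on $[-1,1]$ of degree at most $\lfloor|B|/L\rfloor$. Set
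\[
\widehat S^{(L)}=\frac1n\sum_B|B|\,U_B[p_B].
\]
\end{definition}

\begin{theorem}[Exact minimax risk]\label{thm:exact}
Let $\overline\err_n=n^{-1}\sum_B|B|\,\err_{|B|}(v_B)$.
For every partition,
\[
\risk\ge\max\big(\overline\err_n,\ K^{-1}n^{-1/2}\big),
\]
even if $G$ is known.
If all strata have at most $k$ patients, then $\widehat S^{(1)}$ has risk at most $\overline\err_n+Kn^{-1/2}$, where $K$ may depend on $k$.
\end{theorem}

Unrestricted heterogeneity corresponds to strata of size one.

\begin{corollary}[Unrestricted heterogeneity]\label{cor:one}
Let $I=[0,1]$. Then $\err_1(v)=0$ if and only if $\C(u,v)=uv$ for all $u$.

Suppose that each $\C(\cdot,v)$ is concave or convex, and let $\delta(v)$ be the value of $\C(u,v)/v-u$ of largest modulus.
Then $\err_1(v)=|\delta(v)|/2$.
For strata of size one, $\widehat S^{(1)}$ is the estimator \eqref{eq:pp} minus the constant $(2n)^{-1}\sum_i\delta(v_i)$.

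If the copula is as in Theorem~\ref{thm:gpp}(iii) and the life table is common, the supremum of $|S^*(t)-S_N(t)|$ over cohorts is $|\delta(v)|$.
\end{corollary}

In the worst case, then, the generalized estimator with the true copula is as biased as the estimator that ignores dependence, and its bias is twice the limiting minimax risk.

We next let the strata grow.
Unbiased estimators of polynomials of high degree can have exponentially large variance, so the upper bound needs a further argument.
For $\rho>1$, let $\mathbb D_\rho=\{z\in\mathbb C:|z-1|+|z+1|<\rho+\rho^{-1}\}$ be the Bernstein ellipse.

\begin{theorem}[Strata of any size]\label{thm:large}
Suppose that $\sup_{v\in V}\err_k(v)=O(\rho^{-k})$ for some $\rho>1$. Let $L\ge1$ be an integer such that
\begin{equation}\label{eq:ellipse}
\ell_v\Big(w+\mathrm i\sqrt{w(g_0^{-1}-w)/L}\Big)\in\mathbb D_\rho\qquad\text{for all }v\in V,\ w\in J_v .
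\end{equation}
Every large enough $L$ has this property. Then, for every partition,
\[
\risk\le\frac1n\sum_B|B|\,\err_{\lfloor|B|/L\rfloor}(v_B)+Kn^{-1/2},
\]
where $K$ does not depend on the partition.
A truncation of $\widehat S^{(L)}$ achieves this bound.
In particular, if $L=1$ is allowed, then $\risk=\overline\err_n+O(n^{-1/2})$ uniformly over all partitions.
\end{theorem}

\begin{corollary}[Number of comparable patients]\label{cor:size}
Let $V=\{v\}$ and let all strata have size $k$.
\begin{enumerate}[(i)]
\item For fixed $k$, $\risk\to0$ if and only if $\psi_v$ is a polynomial of degree at most $k$.
\item There exist $A,K>0$ such that $\risk\le Kn^{-1/2}$ whenever $k\ge A\log n$ if and only if $\psi_v$ extends analytically to a neighbourhood of $J_v$.
\end{enumerate}
\end{corollary}

\subsection{Estimation with continuous covariates}

With continuous covariates no two patients are exactly comparable.
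We number the patients, using only their covariates, so that neighbours are similar.
The quality of this order is measured by
\[
D(\mathbf u)=\frac1n\sum_{i<n}(u_{i+1}-u_i)^2,\qquad D_n=D(\mathbf u)+D(\mathbf v).
\]
In addition to (A1), we now assume:
\begin{enumerate}[(A1),start=2]
\item $u_->0$, the restriction of $\C$ to $I\times V$ extends analytically to a neighbourhood of this set, and $\C_1>0$ on $I\times V$.
\end{enumerate}
This covers Frank copulas, and Clayton copulas on any rectangle where they are positive.

Let $Q_j$ be the Chebyshev polynomials, $Q_j(\cos\phi)=\cos j\phi$, and expand $F(x,v)=\sum_{j\ge0}\alpha_j(v)Q_j(x)$.
We give each term its own neighbourhoods, of size proportional to its degree.
Terms of high degree pool dissimilar patients, but their coefficients are exponentially small.

\begin{definition}[Series estimator]
Fix an integer $L\ge1$. Let $B_0(i)=B_1(i)=\{i\}$.
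For $2\le j\le n/L$, cut $\{1,\dots,n\}$ into consecutive blocks of size $Lj$, the last block absorbing the remainder, and let $B_j(i)$ be the block containing $i$. Set
\[
\widehat S_N=\frac1n\sum_{i=1}^n\ \sum_{0\le j\le n/L}\alpha_j(v_i)\,U_{B_j(i)}[Q_j].
\]
\end{definition}

Under $\HPi$ only the terms $j=0,1$ are present, and $\widehat S_N$ is exactly \eqref{eq:pp}.

\begin{theorem}[Optimal rate]\label{thm:series}
There is an $L_0$, depending only on $\C,I,V,g_0$, for which the following hold.
\begin{enumerate}[(i)]
\item For $L_0\le L\le\sqrt n$ and every cohort, $\widehat S_N$ truncated to $[0,1]$ has risk at most
\[
K\big(n^{-1/2}+L^2D_n\big),
\]
where $K$ does not depend on $L$.
\item Suppose that no $\C(\cdot,v)$, $v\in V$, is affine on $I$.
For any life tables and any $\omega\in[0,1]$, every estimator has maximal risk at least $K^{-1}(n^{-1/2}+\omega)$ over the cohorts with $D(\mathbf u)\le\omega$.
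\end{enumerate}
\end{theorem}

With $L$ fixed, a single estimator is therefore rate optimal for all $\omega\ge D(\mathbf v)$.

\begin{corollary}[H\"older dependence on covariates]\label{cor:holder}
Let $u_i=f(X_i)$ and $v_i=f_P(X_i)$, with $X_i\in[0,1]^d$.
Order the patients along a Hilbert curve, fix $L\ge L_0$, and truncate $\widehat S_N$ to $[0,1]$.

If $f$ and $f_P$ are $\beta$-H\"older with a given constant, $0<\beta\le1$, the risk is $O(n^{-1/2}+n^{-2\beta/d})$ for every design.
Under the condition of Theorem~\ref{thm:series}(ii), this rate is minimax for designs with mutual distances at least $K^{-1}n^{-1/d}$.
For these designs, root-$n$ estimation is possible exactly when $\beta\ge d/4$.

If the $X_i$ are i.i.d., the estimator is consistent for all measurable $f$ and $f_P$.
\end{corollary}

\subsection{Variance estimation}

Let $\Lambda_C=-\log G$ and $y(s)=\E Y(s)/n$, and let $N^C$ count the observed censorings.
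From here on $a_i=\C_1(u_i,v_i)$.
This is the weight of \cite{lgg}, evaluated at the patient's own net survival.

\begin{proposition}[Asymptotic normality]\label{prop:clt}
Assume (A1) and (A2), and fix $G$. Let $L\to\infty$ with $L\le\sqrt n$ and $L^2D_n=o(n^{-1/2})$.
Then $\sqrt n\,(\widehat S_N-S_N(t))/\sigma_n$ converges in distribution to a standard normal variable, where
\[
\sigma_n^2=\frac1n\sum_i\frac{w_i\{G(t)^{-1}-w_i\}}{a_i^2}-\Big(\frac1n\sum_i\frac{w_i}{a_i}\Big)^2\int_0^t\frac{d\Lambda_C}{y}.
\]
The conclusion still holds if $\sigma_n^2$ is estimated as follows.
Replace $G(t)$ by $\widehat g$ and the integral by $n\int_0^tY^{-2}dN^C$.
In $w_i$ and $a_i$, replace $u_i$ by $F(\widehat x_i,v_i)$, where $\widehat x_i$ is the mean of the $\xi$'s over $B_2(i)$, projected on $[-1,1]$.
\end{proposition}

In Corollary~\ref{cor:holder}, $L=\lceil\log n\rceil$ meets these conditions for every $\beta>d/4$.
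This yields confidence intervals, and Wald tests between independent cohorts with different demographics.

\section{Applications}\label{sec:app}

\paragraph{Size of the bias.}
With the usual parameter $\theta$, we have $\kappa=\theta$ for Clayton copulas and $\kappa=\theta/(1-e^{-\theta})-1$ for Frank copulas.
The four dependent copulas simulated in \cite{lgg}, indexed by Kendall's $\tau$, give the following values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&Frank$(-0.3)$&Clayton$(-0.3)$&Clayton$(0.3)$&Frank$(0.3)$\\\midrule
$\kappa$&$-0.83$&$-0.46$&$0.86$&$2.08$\\\bottomrule
\end{tabular}
\end{center}
Under Frank$(0.3)$ the leading bias is about twice that of Ederer II under independence.
It cannot appear in the estimation experiments of \cite{lgg}, where all patients have the same excess hazard.

At a fixed horizon, take the Clayton copula with $\theta=1$ (so $\tau=1/3$) and $v=1/2$.
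Consider two equally frequent stages with net survivals $0.9$ and $0.1$, so that $S_N(t)=0.5$.
By Theorem~\ref{thm:gpp}(ii), the correctly specified generalized estimator tends to $59/150\approx0.393$.
The misspecified estimator \eqref{eq:pp} tends to $118/209\approx0.565$, which is closer.

\paragraph{A closed form.}
For the same copula and $I=[0,1]$, put $x_*=(1+v)/(1-v)$. Then
\[
F(x,v)=\frac{2v}{(1-v)^2}\,\frac1{x_*-x}-\frac v{1-v}.
\]
By a theorem of Chebyshev \cite{achieser}, the uniform distance on $[-1,1]$ from $1/(x_*-x)$ to the polynomials of degree at most $k$ is $(x_*-\sqrt{x_*^2-1})^k/(x_*^2-1)$. Hence
\[
\err_k(v)=\tfrac12\,\rho^{-k},\qquad \rho=\frac{1+\sqrt v}{1-\sqrt v}.
\]
These are the limiting minimax errors, which no increase in the number of strata can reduce.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$v=0.9$&$v=0.7$&$v=0.5$&$v=0.25$\\\midrule
$k=1$&0.0132&0.0445&0.0858&0.1667\\
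$k=2$&0.0003&0.0040&0.0147&0.0556\\
$k=3$&$<0.0001$&0.0004&0.0025&0.0185\\\bottomrule
\end{tabular}
\end{center}

Condition \eqref{eq:ellipse} with $L=1$ reads $|z|+|z-v|<vx_*$, where $z=w+\mathrm i\sqrt{w(g_0^{-1}-w)}$.
Both $|z|^2$ and $|z-v|^2$ are affine in $w\in[0,v]$ and at most $v/g_0$.
The condition therefore holds if $g_0>4/(vx_*^2)$, for instance when $v=0.7$ and $g_0\ge0.18$.
In that case the root-$n$ rate is attainable if and only if
\[
k\ge\frac{\log n}{2\log\rho}-O(1).
\]

\paragraph{The family matters.}
Keep $I=[0,1]$. For a Frank copula, $\psi_v$ is analytic on $[0,v]$, so logarithmic strata suffice.
For a Clayton copula with $\theta>0$, $\psi_v(w)=w\{1-(v^{-\theta}-1)w^\theta\}^{-1/\theta}$ is analytic at zero only for integer $\theta$.
At $\tau=0.3$ we have $\theta=6/7$, and logarithmic strata do not suffice.
They do once the individual net survivals are bounded away from zero.

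\section{Discussion}\label{sec:disc}

The ability to average net survival over arbitrarily different patients is a property of independence.
Under a dependent copula, patients have to be compared with similar patients, and Theorems~\ref{thm:exact} and~\ref{thm:large} determine how many are needed.
The Clayton example shows that pairs or triples can remove most of the unavoidable error.
A sensitivity analysis that varies the copula in the pooled estimator of \cite{lgg} mixes the effect of dependence with a heterogeneity bias of comparable size.
The series estimator removes this bias.

The copula is assumed to hold given the covariates used for matching, so its specification includes the choice of these covariates.
Our results concern one horizon, with censoring that does not depend on covariates.
When \eqref{eq:ellipse} fails for $L=1$, our upper and lower bounds on the required stratum size differ by the factor $L$.
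The value of $L_0$ given by the proof is conservative, and we have not studied its choice by simulation.

\appendix
\section{Proofs and secondary statements}\label{apx}

We write $\|\cdot\|_2$ for the $L^2(\P)$ norm.
The counting process tools are those of \cite{abgk}.
We use three facts on Chebyshev expansions \cite[Chapter 8]{trefethen}.
First, $|Q_j|\le\rho^j$ on $\mathbb D_\rho$.
Second, a function holomorphic and bounded by $M$ on $\mathbb D_\rho$ has coefficients bounded by $2M\rho^{-j}$.
Third, a function is analytic on $[-1,1]$ if and only if its best approximation errors decay geometrically (Bernstein's theorem).

\subsection{The generalized Pohar Perme estimator}

\begin{proof}[Proof of Theorem~\ref{thm:gpp}]
Evaluate $a_m,b_m,c_m$ at the projection of $e^{-\Lambda}$ on $[\epsilon,1]$, and set
\[
f(s,\Lambda)=\frac{\sum_m\pi_mS_{O,m}\,(\lambda_{O,m}-b_m/c_m)/a_m}{\sum_m\pi_mS_{O,m}/c_m}.
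\]
This function is bounded, continuous, and Lipschitz in $\Lambda$.
Let $f_n$ be the same expression with $\pi_mS_{O,m}$ replaced by the number at risk of type $m$.
By the Glivenko--Cantelli theorem, $f_n\to f$ uniformly in probability, the factor $G$ cancelling.
Compensating the $N_i$ gives
\[
\widehat\Lambda(s)=\int_0^sf_n(r,\widehat\Lambda(r))\,dr+M_n(s),
\]
where $M_n$ is a martingale with $\langle M_n\rangle(t)\le K\int_0^t\I{Y>0}Y^{-1}ds\to0$ in probability.
The inequalities of Lenglart and Gronwall give uniform convergence to the unique solution of $\Lambda'=f(s,\Lambda)$, $\Lambda(0)=0$.
Put $S^*=e^{-\Lambda}$.

Let $H(x,y)=-\log\C(e^{-x},e^{-y})$.
Where the projection is inactive, $a_m/c_m=H_1$ and $b_m/c_m=H_2\lambda_{P,m}$, with the derivatives of $H$ taken at $(\Lambda,\Lambda_{P,m})$.
The limiting equation then reads
\begin{equation}\label{eq:ode}
\sum_m\pi_m\frac{S_{O,m}}{a_m}\,\frac d{ds}\big\{H(\Lambda_{E,m},\Lambda_{P,m})-H(\Lambda,\Lambda_{P,m})\big\}=0.
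\end{equation}

(i) Since $\Lambda'(0)=\sum_m\pi_m\lambda_{E,m}(0)>0$, the projection is inactive near zero.
From $H(x,0)=x$, $H(0,y)=y$ and $H_{12}(0,0)=-\kappa$, we get $H_1=1-\kappa y+o(s)$ and $H_2=1-\kappa x+o(s)$ for $x,y=O(s)$.
With $z_m=\Lambda_{E,m}-\Lambda$, the derivative in \eqref{eq:ode} equals
\[
(1-\kappa\Lambda_{P,m})z_m'-\kappa z_m\lambda_{P,m}+o(s).
\]
Since $a_m=H_1e^{\Lambda-H}$, we also have $S_{O,m}/a_m=e^{-\Lambda-z_m}\{1+\kappa\Lambda_{P,m}+o(s)\}$. Thus
\[
-\Big(\frac{S_N}{S^*}\Big)'=\sum_m\pi_me^{-z_m}z_m'=\kappa\sum_m\pi_mz_m\lambda_{P,m}+o(s).
\]
The last sum is $s\,\mathrm{Cov}_\pi(\lambda_E(0),\lambda_P(0))+o(s)$, and integration proves the expansion.

Under $\HPi$, the limiting Ederer II hazard is the mean of the $\lambda_{E,m}$ with weights proportional to $\pi_mS_{E,m}S_{P,m}$.
The hazard of $S_N$ uses the weights $\pi_mS_{E,m}$.
Their difference is $-s\,\mathrm{Cov}_\pi(\lambda_E(0),\lambda_P(0))+o(s)$, which gives the comparison.

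(ii) The function defined by the stated identity lies between the smallest and the largest $S_{E,m}$, so it needs no projection.
As $a_m$ does not depend on $m$, it solves \eqref{eq:ode}. It equals $S^*$ by uniqueness.

(iii) For $\Pi$, equation \eqref{eq:ode} says that $S_N/S^*$ is constant.
If $\C\ne\Pi$, some $\C(\cdot,v)$ with $0<v<1$ is not affine.
By continuity, $2\C((u+u')/2,v)\ne\C(u,v)+\C(u',v)$ for some $u,u'\in(0,1)$.
Apply (ii) to two equally frequent types with exponential survival functions taking these values at $t$.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:lower}
Assume (A1) and fix $G$.
\begin{enumerate}[(a)]
\item For each stratum $B$, let $\pi_B^+$ and $\pi_B^-$ be probability measures on $J_{v_B}$ with equal moments up to order $|B|$.
Over the cohorts in which each $w_B$ lies in the support of $\pi_B^++\pi_B^-$, every estimator has maximal risk at least
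\[
\frac1{2n}\sum_B|B|\int\psi_{v_B}\,d(\pi_B^+-\pi_B^-).
\]
\item Over the cohorts with $u_1=\dots=u_n$, every estimator has maximal risk at least $K^{-1}n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a submodel in which the law of a whole observation is almost affine in $w$.
Fix $0<\epsilon<t$, a patient with $S_P(t)=v$, and $w\in J_v$.
Let $h_w$ interpolate linearly the points $(t-\epsilon,v)$, $(t,w)$ and $(t+\epsilon,0)$, and be constant on each side of this window. Put
\[
S_E(s)=1\ \text{ for }s<t-\epsilon,\qquad S_E(s)=\min\{u:\C(u,v)=h_w(s)\}\ \text{ otherwise}.
\]
This is a right-continuous survival function, $S_E(t)=\psi_v(w)$ by (A1), and $|E-t|\le\epsilon$ almost surely.

Let $O'=P$ if $P\le t$ and $O'=E$ otherwise. Then $O'=O$ unless $|P-t|\le\epsilon$, and
\[
\P(O'>s)=\P(s<P\le t)+h_w(s),\qquad h_w=\tfrac wv\,h_v+\big(1-\tfrac wv\big)h_0 .
\]
After censoring, the law of the data is therefore within total variation distance $\zeta_\epsilon=\sum_i\P(|P_i-t|\le\epsilon)$ of
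\begin{equation}\label{eq:mix}
\bigotimes_{i=1}^n\Big\{\frac{w_i}{v_i}\nu_i^++\Big(1-\frac{w_i}{v_i}\Big)\nu_i^-\Big\},
\end{equation}
where the probability measures $\nu_i^\pm$ do not depend on the $w_i$.
For fixed $n$, $\zeta_\epsilon\to0$ as $\epsilon\to0$.

(a) We may assume that the estimator takes values in $[0,1]$.
Its expectation under \eqref{eq:mix} is a polynomial of degree at most $|B|$ in each $w_B$.
This polynomial has the same integral under $\bigotimes_B\pi_B^+$ and $\bigotimes_B\pi_B^-$, whereas the two integrals of $S_N(t)$ differ by twice the stated bound.
The maximal absolute bias is thus at least this bound minus $\zeta_\epsilon$.
The risk is at least the absolute bias, and we let $\epsilon\to0$.

(b) Compare the common values $u_0$ and $u_0+h$, both in the middle third of $I$.
The ratios $w_i/v_i$ stay away from $0$ and $1$, by (A1) and compactness.
They change by at most $Kh$, because copulas are Lipschitz.
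The Kullback--Leibler divergence between the two laws \eqref{eq:mix} is at most that between the corresponding Bernoulli products, hence at most $Knh^2$.
For $h$ a small multiple of $n^{-1/2}$ and $\epsilon$ small, the two laws of the data are within total variation distance $1/2$.
The two risks then add up to at least $h/2$.
\end{proof}

The construction concentrates cancer deaths near $t$. This is not needed when $I$ is short.
Suppose that $\C$ is continuously differentiable with $\C_1>0$ on $(0,1)^2$, and that $S_0$ and $S_P$ have continuous positive hazards.
Let $\phi$ be smooth, compactly supported in $(0,\infty)$, with $\phi(t)=1$.
The overall survival functions $\C(S_0,S_P)+h\phi$ are affine in $h$.
By the implicit function theorem, for small $|h|$ they come from excess hazards uniformly close to that of $S_0$, and the proof of (a) applies to them.

\subsection{Estimated censoring}

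Put $Z_i=\I{T_i>t}/G(t)$, so that $\E Z_i=w_i$.
For complex $\gamma$, let $\widetilde S(\gamma)$ be the estimator under study computed from $\xi_i(\gamma)=\ell_{v_i}(\gamma Z_i)$.
These variables are independent, and $\widetilde S$ is a polynomial in $\gamma$.
The actual estimator is $\widetilde S(\widehat\gamma)$, where $\widehat\gamma=G(t)/\widehat g$.
Let $\mu=\sum_i\P(T_i>t)$.

\begin{lemma}\label{lem:cens}
Fix $\eta>0$ and let $\Omega=\{|\widehat\gamma-1|\le\eta\}$.
Let $\Phi$ be deterministic and holomorphic near the disc $|\gamma-1|\le2\eta$.
Suppose that $\|\widetilde S(\gamma)-\Phi(\gamma)\|_2\le\epsilon_n$ and $|\Phi'(\gamma)|\le K\mu/n$ on this disc.
Then $\P(\Omega^c)\le K/(1+\mu)$, and
\begin{align}
\E\big|\widetilde S(\widehat\gamma)-\widetilde S(1)-\Phi'(1)(\widehat\gamma-1)\big|\mathbf 1_\Omega&\le K\big\{\epsilon_n(1+\mu)^{-1/2}+n^{-1}\big\},\label{eq:c1}\\
\E\big|\widetilde S(\widehat\gamma)-\Phi(1)\big|\mathbf 1_\Omega&\le K(\epsilon_n+n^{-1/2}).\label{eq:c2}
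\end{align}
\end{lemma}

\begin{proof}
Let $M^C=\sum_iM_i^C=N^C-\int Y\,d\Lambda_C$ be the censoring martingale. On $\{Y(t)>0\}$, Duhamel's equation gives
\begin{equation}\label{eq:duhamel}
\frac{\widehat G(t)}{G(t)}-1=-\int_0^t\frac{\widehat G(s-)}{G(s)}\,\frac{\I{Y(s)>0}}{Y(s)}\,dM^C(s).
\end{equation}
For $s\le t$, $Y(s)$ is a sum of independent indicators and $\E Y(s)\ge\mu$. Hence
\[
\E\frac{\I{Y(s)>0}}{Y(s)}\le\E\frac2{1+Y(s)}=2\int_0^1\E x^{Y(s)}dx\le2\int_0^1e^{-\mu(1-x)}dx\le\frac2\mu .
\]
Moreover $\P(Y(t)=0)\le e^{-\mu}$ and $|\widehat\gamma-1|\le|\widehat G(t)-G(t)|/g_0\le1/g_0$.
It follows that $\E(\widehat\gamma-1)^2\le K/(1+\mu)$, which also bounds $\P(\Omega^c)$.

By Cauchy's formula on the circle of radius $2\eta$, the supremum of $|(\widetilde S-\Phi)'|$ over the disc of radius $\eta$ has $L^2$ norm at most $K\epsilon_n$.
On that disc we also have $|\Phi''|\le K\mu/n$.
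The Cauchy--Schwarz inequality gives \eqref{eq:c1}.
Finally $\E|\Phi'(1)(\widehat\gamma-1)|\le K\sqrt\mu/n\le Kn^{-1/2}$, which gives \eqref{eq:c2}.
\end{proof}

\subsection{Stratified estimators}

For $\widehat S^{(L)}$ we take
\[
\Phi(\gamma)=\E\widetilde S(\gamma)=\frac1n\sum_B|B|\,p_B\big(\ell_{v_B}(\gamma w_B)\big).
\]
Then $|\Phi(1)-S_N(t)|\le n^{-1}\sum_B|B|\,\err_{\lfloor|B|/L\rfloor}(v_B)$.
Wherever the $p_B'$ are uniformly bounded, $|\Phi'|\le Kn^{-1}\sum_iw_i\le K\mu/n$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $\err_k(v)>0$, the Hahn--Banach and Riesz theorems give a signed measure on $J_v$, of total variation one, that annihilates the polynomials of degree at most $k$ and integrates $\psi_v$ to $\err_k(v)$.
Its positive and negative parts have mass $1/2$.
Doubling them gives probability measures with equal moments up to order $k$, whose integrals of $\psi_v$ differ by $2\err_k(v)$.
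If $\err_k(v)=0$, take two equal measures.
Lemma~\ref{lem:lower} now gives the lower bound.

For the upper bound, the $p_B$ have degree at most $k$ and are bounded by $2$ on $[-1,1]$, so their coefficients are uniformly bounded.
Take $\eta=1/g_0$, for which $\Omega$ is the whole space.
On the disc of radius $2\eta$ the $U_B[p_B]$ are independent and bounded.
Thus \eqref{eq:c2} applies with $\epsilon_n=Kn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
An affine function with $\C(0,v)=0$ and $\C(1,v)=v$ equals $uv$.
If $\C(\cdot,v)$ is concave or convex, then $w/v-\psi_v(w)$ has constant sign, vanishes at both ends of $[0,v]$, and has extreme value $\delta(v)$.
The error of the approximation $w/v-\delta(v)/2$ therefore equioscillates at three points, so this is the best affine approximation.

For the last claim, Theorem~\ref{thm:gpp}(ii), Jensen's inequality and comparison with the chord $uv$ place $S_N(t)$ between $S^*(t)$ and $\C(S^*(t),v)/v$.
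The bias is thus at most $|\delta(v)|$.
Take two types whose net survivals tend to $0$ and $1$.
In the limit $S_N(t)=\C(S^*(t),v)/v$, and the frequencies can be chosen to give $S^*(t)$ any value in $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\emph{Coefficients.}
For $j\ge1$, the $j$th Chebyshev coefficient of a function is at most twice its distance from the polynomials of degree less than $j$.
Writing $p_B=\sum_j\alpha_{j,B}Q_j$, we get $|\alpha_{j,B}|\le4\err_{j-1}(v_B)\le K\rho^{-j}$.
The coefficients of $F(\cdot,v)$ obey the same bound.
Hence the $p_B'$ are uniformly bounded on a complex neighbourhood of $[-1,1]$, and the $\psi_v$ have a common Lipschitz constant $K_0$.

\emph{Variance.}
Write the point in \eqref{eq:ellipse} as $x+\mathrm i\sigma$.
By compactness there are $\sigma_0>0$ and $1<\rho_1<\rho$ such that $z=x+\mathrm i(\sigma+\sigma_0)\in\mathbb D_{\rho_1}$ for all $v$ and $w$.
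In a stratum with these values of $v$ and $w$, let $\bar\xi(\gamma)$ be the mean of $L$ of the $\xi_i(\gamma)$.
At $\gamma=1$ it has mean $x$ and variance at most $\sigma^2$.
Thus, for real $\zeta$ and $|\gamma-1|\le2\eta$,
\[
\|\bar\xi(\gamma)-\zeta\|_2\le\sqrt{(x-\zeta)^2+\sigma^2}+K\eta\le(1+K\eta/\sigma_0)\,|z-\zeta|.
\]
The roots $\zeta_1,\dots,\zeta_j$ of $Q_j$ are real.
For $1\le j\le|B|/L$, take $j$ disjoint groups of $L$ patients in $B$, with means $\bar\xi_1,\dots,\bar\xi_j$, and form
\[
h_j=2^{j-1}\prod_{l=1}^j\big(\bar\xi_l(\gamma)-\zeta_l\big).
\]
By independence, $\|h_j\|_2\le(1+K\eta/\sigma_0)^j|Q_j(z)|\le\rho_2^j$, where $\rho_2<\rho$ if $\eta$ is small enough.

The average of $h_j$ over the permutations of $B$ is symmetric, affine in each variable, and equal to $Q_j$ on the diagonal. It is therefore $U_B[Q_j]$.
A $U$-statistic of order $r$ in $k$ i.i.d.\ variables has variance at most $r/k$ times the second moment of its kernel \cite{hoeffding}.
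Applying this to real and imaginary parts gives
\[
\|U_B[p_B]-\E U_B[p_B]\|_2\le K\sum_{j\ge1}(\rho_2/\rho)^j\sqrt{Lj/|B|}\le K|B|^{-1/2}.
\]
The strata are independent, so Lemma~\ref{lem:cens} applies with $\epsilon_n=Kn^{-1/2}$. This proves the bound on $\Omega$.

\emph{Truncation.}
Let $Y_+=\sum_i\I{T_i>t}$, so that $\E|Y_+-\mu|\le\sqrt n$.
We have $0\le S_N(t)-u_-\le K_0\mu/(g_0n)$.
Truncate the estimator to $[u_-,\,u_-+K_0Y_+/(g_0n)]$.
This increases its error by at most $K|Y_+-\mu|/n$.
On $\Omega^c$ the error is now at most $K(\mu+|Y_+-\mu|)/n$.
Since $\mu\,\P(\Omega^c)\le K$, both contributions have expectation $O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Part (i) follows from Theorem~\ref{thm:exact}.
If $\psi_v$ is analytic, Theorem~\ref{thm:large} applies and we can take $A=L/(2\log\rho)$.
Conversely, for each large $k$ take $n=k\lfloor e^{k/A}/k\rfloor$.
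Then $\err_k(v)\le\risk\le Ke^{-k/(2A)}$, and Bernstein's theorem gives analyticity.
\end{proof}

\subsection{The series estimator}

The next lemma controls $U_B$ when the patients in $B$ differ, possibly by a lot.
The generating function estimate in its proof is of the type used in binomial approximation \cite{roos}.

\begin{lemma}\label{lem:block}
Let $(\xi_i)_{i\in B}$ be $k$ independent complex variables with $|\xi_i|\le b$ and means $x_i$.
Denote the averages over $B$ by $\bar\xi$ and $\bar x$.
Let $p$ have degree at most $k/L$ and satisfy $|p|\le M$ on the disc of radius $r_0$ about $\bar x$, where $L\ge1\vee(4eb^2/r_0^2)$.
Then $U_B[p]=p(\bar x)+p'(\bar x)(\bar\xi-\bar x)+R_B$, with
\[
\|R_B\|_2\le\frac{6eMb^2}{r_0^2k},\qquad|\E R_B|\le\frac{6eM}{r_0^2k^2}\sum_{i\in B}|x_i-\bar x|^2 .
\]
\end{lemma}

\begin{proof}
Let $d_i=\xi_i-\bar x$. The characterization of $U_B[p]$ gives
\[
U_B[p]=\sum_r\frac{p^{(r)}(\bar x)}{r!}\binom kr^{-1}e_r(d_i,\,i\in B),
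\]
and $R_B$ is the sum over $r\ge2$.
Put $\varsigma^2=k^{-1}\sum_i\E|d_i|^2\le b^2$; the case $\varsigma=0$ is trivial.
Since $\sum_i\E d_i=0$,
\[
\E\Big|\prod_i(1+zd_i)\Big|^2=\prod_i\big\{1+2\,\mathrm{Re}(z\,\E d_i)+|z|^2\E|d_i|^2\big\}\le e^{k\varsigma^2|z|^2}.
\]
Parseval's identity on the circle $|z|^2=r/(k\varsigma^2)$ gives $\|e_r\|_2\le(ek\varsigma^2/r)^{r/2}$.
We also have $\binom kr\ge(k/r)^r$ and $|p^{(r)}(\bar x)|/r!\le Mr_0^{-r}$.
The $r$th term therefore has norm at most $Mq_r^{r/2}$, where $q_r=e\varsigma^2r/(kr_0^2)\le1/4$ for $r\le k/L$. Hence
\[
\|R_B\|_2\le\frac{eM\varsigma^2}{kr_0^2}\sum_{r\ge2}r\,2^{2-r}=\frac{6eM\varsigma^2}{kr_0^2}.
\]
By independence, $\E R_B$ is the value of $R_B$ at the deterministic variables $\xi_i=x_i$.
The last display, applied to these variables, gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
(i) By (A2) and the analytic implicit function theorem, $F$ extends holomorphically to a complex neighbourhood of $[-1,1]\times V$.
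Hence there is a $\rho>1$ such that $|\alpha_j|+|\alpha_j'|\le K\rho^{-j}$ on $V$.
Choose $r_0$ so that $\mathbb D_{\sqrt\rho}$ contains the $3r_0$-neighbourhood of $[-1,1]$.
On the $r_0$-neighbourhood, which is convex, $Q_j$, $Q_j'$ and $Q_j''$ are bounded by $K\rho^{j/2}$.

Choose $\eta$ so that all the points $x_i=\ell_{v_i}(\gamma w_i)$ lie in this last neighbourhood when $|\gamma-1|\le2\eta$.
Let $b$ be a uniform bound on the $|\xi_i(\gamma)|$, and set $L_0=\lceil4eb^2/r_0^2\rceil$.
Fix such a $\gamma$ and write $\xi_i$ for $\xi_i(\gamma)$. Put
\[
\Phi(\gamma)=\frac1n\sum_iF(x_i,v_i),\qquad\text{so that }\Phi(1)=S_N(t).
\]

Fix a level $2\le j\le n/L$. For a block $B$ of this level, let
\[
W_B=\sum_{i\in B}\big\{|x_i-\bar x|^2+(v_i-\bar v)^2\big\}.
\]
Blocks have fewer than $2Lj$ elements, and $x_i$ is a Lipschitz function of $(u_i,v_i)$.
Writing differences as sums of consecutive increments and using the Cauchy--Schwarz inequality, we get
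\[
\sum_BW_B\le K(Lj)^2\,nD_n .
\]
Let $\bar\alpha$ be the mean of the $\alpha_j(v_i)$ over $B$. Lemma~\ref{lem:block}, with $M=\rho^{j/2}$, gives
\begin{align*}
\sum_{i\in B}\alpha_j(v_i)&\big\{U_B[Q_j]-Q_j(x_i)-Q_j'(x_i)(\xi_i-x_i)\big\}\\
={}&\sum_{i\in B}\alpha_j(v_i)\big\{Q_j(\bar x)-Q_j(x_i)+\E R_B\big\}\\
&+|B|\,\bar\alpha\,(R_B-\E R_B)\\
&+\sum_{i\in B}\big\{\bar\alpha\,Q_j'(\bar x)-\alpha_j(v_i)Q_j'(x_i)\big\}(\xi_i-x_i).
\end{align*}
We bound the three terms on the right in turn.

The first is deterministic.
Expand $Q_j(x_i)$ to first order about $\bar x$, and use
\[
\sum_{i\in B}\alpha_j(v_i)(x_i-\bar x)=\sum_{i\in B}\{\alpha_j(v_i)-\alpha_j(\bar v)\}(x_i-\bar x).
\]
With the bound on $\E R_B$, this shows that the term has modulus at most $K\rho^{-j/2}W_B$.
The second is centred, with norm at most $K\rho^{-j/2}$.
The third is centred, with squared norm at most $K\rho^{-j}W_B$.

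There are at most $n/L$ blocks at this level, and they are independent.
After summation over blocks and division by $n$, level $j$ therefore contributes at most
\[
K\rho^{-j/2}\big\{(Lj)^2D_n+(nL)^{-1/2}+Lj\sqrt{D_n/n}\big\}
\]
in $L^2$ norm.
At levels $0$ and $1$ the left side of the decomposition vanishes.
The omitted terms $j>n/L\ge\sqrt n$ of the series for $F$ and $\partial_xF$ add up to $O(1/n)$.
Summing over $j$ and using $L\sqrt{D_n/n}\le L^2D_n+1/n$, we obtain
\begin{equation}\label{eq:lin}
\Big\|\widetilde S(\gamma)-\Phi(\gamma)-\frac1n\sum_i\partial_xF(x_i,v_i)(\xi_i-x_i)\Big\|_2\le K\big\{L^2D_n+(nL)^{-1/2}\big\}.
\end{equation}
The linear term has norm $O(n^{-1/2})$.
Since $u_->0$, (A1) gives $\mu\ge n/K$.
Lemma~\ref{lem:cens} thus applies with $\epsilon_n=K(n^{-1/2}+L^2D_n)$, and $\P(\Omega^c)\le K/n$. This proves (i).

(ii) Let $I'$ be the middle third of $I$.
The function $v\mapsto\int_{I'}|\psi_v''(\C(u,v))|\,du$ is continuous on $V$.
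It is positive, because $\psi_v$ is analytic and not affine.
Averaging over patients, we find $u_0\in I'$ such that
\[
\frac1n\sum_i|\psi_{v_i}''(w_i^0)|\ge K^{-1},\qquad w_i^0=\C(u_0,v_i).
\]
For patient $i$, consider the point mass at $w_i^0$ and the uniform law on $\{w_i^0-h,\,w_i^0+h\}$.
They have equal means, and their integrals of $\psi_{v_i}$ differ by at least $\frac12|\psi_{v_i}''(w_i^0)|h^2-Kh^3$.
Call $\pi_i^+$ the one with the larger integral and $\pi_i^-$ the other.

Take for $h$ a small fixed multiple of $\sqrt\omega$.
All the resulting $u_i$ lie in $I$ and satisfy $|u_i-u_0|\le\sqrt\omega/2$, so $D(\mathbf u)\le\omega$.
Lemma~\ref{lem:lower}(a), with strata of size one, gives the lower bound $K^{-1}\omega$.
Lemma~\ref{lem:lower}(b) gives $K^{-1}n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
The Hilbert curve is a $(1/d)$-H\"older map from $[0,1]$ onto $[0,1]^d$.
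Order the patients by the smallest preimages $z_1\le\dots\le z_n$ of their covariates. Then
\[
D_n\le\frac Kn\sum_{i<n}(z_{i+1}-z_i)^{2\beta/d}\le Kn^{-\min(1,\,2\beta/d)},
\]
and Theorem~\ref{thm:series}(i) gives the upper bound.

For the lower bound, take for $\omega$ a small multiple of $n^{-2\beta/d}$ in the preceding proof.
On a separated design, values within $\sqrt\omega/2$ of $u_0$ satisfy the H\"older condition.
They extend to an $I$-valued function on $[0,1]^d$ with the same constant.

For the last claim, let $\widetilde f$ be Lipschitz and $\widetilde u_i=\widetilde f(X_i)$. Then
\[
D(\mathbf u)\le2D(\widetilde{\mathbf u})+\frac8n\sum_i(f-\widetilde f)^2(X_i).
\]
Lipschitz functions are dense in $L^2$ of the covariate law, so $\E D(\mathbf u)\to0$.
The same holds for $\mathbf v$, and we apply Theorem~\ref{thm:series}(i) conditionally on the covariates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
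At $\gamma=1$, the linear term in \eqref{eq:lin} is $n^{-1}\sum_i(Z_i-w_i)/a_i$.
Also $\Phi'(1)=A_n$, where $A_n=n^{-1}\sum_iw_i/a_i$.

On $[0,t]$, the function $y$ is bounded away from zero, and both $Y/n-y$ and $\widehat G-G$ tend to zero uniformly in probability.
As $G(t)>g_0$, equation \eqref{eq:duhamel} and Lenglart's inequality give
\[
\widehat\gamma-1=\frac1n\int_0^t\frac{dM^C}{y}+o_\P(n^{-1/2}).
\]
Combining this with \eqref{eq:c1} and \eqref{eq:lin},
\[
\widehat S_N-S_N(t)=\frac1n\sum_i\chi_i+o_\P(n^{-1/2}),\qquad\chi_i=\frac{Z_i-w_i}{a_i}+A_n\int_0^t\frac{dM_i^C}{y}.
\]
The $\chi_i$ are independent, centred and uniformly bounded.

Put $H_n=\int_0^td\Lambda_C/y$.
The variances of the integrals $\int_0^tdM_i^C/y$ average to $H_n$.
On $\{T_i>t\}$ the $i$th integral equals $-H_n$, so its covariance with $Z_i$ is $-w_iH_n$.
Hence $n^{-1}\sum_i\mathrm{Var}\,\chi_i=\sigma_n^2$.
Since $\E(\chi_i\mid O_i)=(\I{O_i>t}-w_i)/a_i$ and the $w_i$ stay away from $0$ and $1$, $\sigma_n$ is bounded below.
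Lindeberg's theorem gives the limit.

Finally,
\[
\frac1n\sum_i\E\{\widehat x_i-\ell_{v_i}(w_i)\}^2\le K\big(L^{-1}+L^2D_n+n^{-1}\big)\to0,
\]
and the summands in $\sigma_n^2$ are uniformly Lipschitz functions of $\ell_{v_i}(w_i)$ and $G(t)$.
The compensator of $n\int_0^tY^{-2}dN^C$ is $H_n+o_\P(1)$, and its martingale part is $o_\P(1)$ by Lenglart's inequality.
The variance estimator is therefore consistent.
\end{proof}

\end{document}
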